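\documentclass[]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Abs}[1]{\left\lvert #1 \right\rvert}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[The smallest spectral radius of $p+iq$]{The smallest spectral radius of $p+iq$ for centered free Hermitian $p$ and $q$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the spectral radius of $X=p+iq$ is at least $\norm{X}_2$ whenever $p$ and $q$ are bounded, Hermitian, centered and freely independent. Equality is characterized by linear relations between the moments of $\mu_p\boxplus\mu_p$ and $\mu_q\boxplus\mu_q$. When equality holds, either both laws are symmetric with at most $2$ atoms, or the spectrum contains the whole circle of radius $\norm{X}_2$. We construct an infinite-dimensional family of pairs for which the spectrum is exactly the unit disc, and explicit extremal pairs for which it has an annular hole.
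\end{abstract}

\maketitle

\section{Introduction}

Let $(M,\tau)$ be a tracial von Neumann algebra, with $\tau$ a faithful normal state. For $X\in M$, write $\sigma(X)$ for the spectrum, $r(X)$ for the spectral radius, $\mu_X$ for the Brown measure \cite{Brown}, and $\norm{X}_2=\tau(X^*X)^{1/2}$. A normal operator satisfies $r(X)\geq\norm{X}_2$. For a non-normal operator, $r(X)$ can be much smaller, and the general inequality $\int\Abs{z}^2\,d\mu_X\leq\norm{X}_2^2$ points the other way.

Operators of the form $X=p+iq$, with $p$ and $q$ Hermitian and freely independent, have mostly been studied one family at a time. Lehner \cite{Lehner} gave a method for finding the outer boundary of the spectrum of a free sum, and applied it to two arcsine laws. Jarosz and Nowak \cite{JN} proposed a general algorithm for the Brown measure, which Zhou \cite{Zhou2} examined for atomic laws. Rigorous formulas were obtained in \cite{HH} for semicircular $q$ and, under conditions on $p$, in \cite{LNSZ} for free Poisson $q$. When both laws have $2$ atoms, Zhou \cite{Zhou} showed that the Brown measure lives on the part of a hyperbola lying in the rectangle spanned by the atoms.

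Our starting point is \cite[Corollary 6.5]{Zhou}: the support reaches all $4$ corners of that rectangle exactly when all the weights are $1/2$. If $p$ and $q$ are centered, these corners are $\pm\norm{p}_2\pm i\norm{q}_2$, and so $r(X)=\norm{X}_2$. The same equality holds for the circular operator, whose spectrum is a disc. It is natural to ask whether these two very different examples solve a common extremal problem.

We show that they do. For all bounded, centered, freely independent Hermitian $p$ and $q$, we prove that
\begin{equation}\label{eqn:main}
r(p+iq)^2\geq\tau(p^2)+\tau(q^2)=\norm{p+iq}_2^2\,,
\end{equation}
with an explicit remainder term. Under the normalization $\norm{X}_2=1$, equality holds if and only if
\begin{equation}\label{eqn:chebyshev}
\int U_n(t/2)\,d(\mu_p\boxplus\mu_p)(t)=i^n\int U_n(t/2)\,d(\mu_q\boxplus\mu_q)(t)\qquad\text{for all }n\geq0\,,
\end{equation}
where the $U_n$ are the Chebyshev polynomials of the second kind. Among extremal pairs with $p,q\neq0$, Zhou's pairs with equal weights are the only ones whose spectrum does not contain the unit circle. The circular operator, by contrast, belongs to an infinite-dimensional family of extremal pairs whose spectrum is exactly the unit disc. Inequality \eqref{eqn:main} can fail without centering, and its analogue for complex linear combinations of $3$ centered free Hermitian operators is false.

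The closest earlier result we know is due to Haagerup and Larsen \cite[Proposition 4.1]{HL}: a \emph{product} of two centered $*$-free operators has spectral radius equal to its $2$-norm. Lehner's method rests on this. It reduces each particular \emph{sum} to a system of equations and one inequality, and we have not found \eqref{eqn:main}, or a study of its equality cases, in the literature.

Our main tool is the function $S(z)=\tau(X^*(z-X)^{-1})/\tau((z-X)^{-1})$. Freeness forces every fixed point of $\overline{S}$ to be attracting, provided that $\sigma(p)$ and $\sigma(q)$ have at least $3$ points each. Inequality \eqref{eqn:main} then follows by computing a winding number in two ways. Counting solutions of $S(z)=\overline{z}$ by their orientation is an idea from the theory of harmonic polynomials; see \cite{KS}.

Section \ref{sec:preliminaries} describes the resolvent set of a free sum, and Section \ref{sec:notation} introduces $S$ and outlines the argument. Section \ref{sec:bound} proves the inequality (Proposition \ref{prop:bound}). Section \ref{sec:equality} treats equality (Propositions \ref{prop:equality} and \ref{prop:dichotomy}), and Section \ref{sec:examples} constructs extremal pairs (Propositions \ref{prop:meixner} and \ref{prop:family}). Section \ref{sec:main} collects the results (Theorem \ref{thm:main}), draws a consequence for Brown measures, and gives the two counterexamples.

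\section{Preliminaries}\label{sec:preliminaries}

\subsection{The spectrum and the Cauchy transform}

All operators below are bounded, and $x$ is \textbf{centered} if $\tau(x)=0$. Since $\tau$ is faithful, the $*$-moments of $x$ determine $\norm{x}$ and $\sigma(x)$. If $x$ is normal, its law $\mu_x$ has support $\sigma(x)$.

For $z\notin\sigma(x)$, let $G_x(z)=\tau((z-x)^{-1})$. The Brown measure is supported in $\sigma(x)$ and satisfies $\int\lambda^n\,d\mu_x=\tau(x^n)$ for all $n$ \cite{Brown}. Hence,
\begin{equation}\label{eqn:half}
\Re\,(zG_x(z))=\int\Re\frac{z}{z-\lambda}\,d\mu_x(\lambda)\geq\frac12\qquad\text{for }\Abs{z}>r(x)\,.
\end{equation}

\begin{definition}
Let $x$ be normal, and let $u\notin\sigma(x)$ satisfy $G_x(u)\neq0$. Define
\[
F_x(u)=\frac{1}{G_x(u)}\,,\qquad x_u=F_x(u)(u-x)^{-1}-1\,,\qquad V_x(u)=\norm{x_u}_2^2\,.
\]
Whenever we write $F_x(u)$, these two conditions on $u$ are understood.
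\end{definition}

The operator $x_u$ is centered, so
\begin{equation}\label{eqn:V}
1+V_x(u)=\Abs{F_x(u)}^2\norm{(u-x)^{-1}}_2^2\,.
\end{equation}
For $c\neq0$, we have $F_{cx}(cu)=cF_x(u)$ and $V_{cx}(cu)=V_x(u)$. We also write $G_\nu$ and $F_\nu$ for the transforms of an operator with law $\nu$.

We will use the following form of the Nevanlinna representation (see \cite[Chapter 3]{MS}). Suppose that $F$ is an analytic self-map of the upper half-plane $\C^+$, given near $\infty$ by a Laurent series $u+O(1/u)$ with real coefficients. Then $F=F_x$ for a centered Hermitian $x$.

\begin{lemma}\label{lem:hermitian}
Let $x$ be Hermitian. Then,
\begin{enumerate}
\item $\Im F_x(u)=(1+V_x(u))\Im u$.
\item If $u$ is real, then $F_x'(u)-1=V_x(u)$.
\item If $u$ is not real and $\sigma(x)$ has at least $3$ points, then $\Abs{F_x'(u)-1}<V_x(u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eqn:V} and $\Im G_x(u)=-\Im u\,\norm{(u-x)^{-1}}_2^2$. Next,
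\[
F_x'(u)=F_x(u)^2\,\tau((u-x)^{-2})=\tau((1+x_u)^2)=1+\tau(x_u^2)\,.
\]
For real $u$, the operator $x_u$ is Hermitian, which gives the second claim.

Finally, $\Abs{\tau(x_u^2)}\leq\norm{x_u}_2^2$, and equality forces $t\mapsto F_x(u)/(u-t)-1$ to map $\sigma(x)$ into a line. For non-real $u$, this function maps $\R$ injectively into a circle, and a circle meets a line in at most $2$ points.
\end{proof}

\subsection{The resolvent set of a free sum}

In the next Proposition, the implication (2)$\Rightarrow$(1) is Lehner's criterion \cite[Proposition 4.3]{Lehner}, based on a factorization of Haagerup \cite{Haagerup}. The converse is a version of the subordination property of Voiculescu \cite{Voiculescu} and Biane \cite{Biane}. We need it on every component of the resolvent set, so we include a proof. It uses a decomposition of the free product in the spirit of \cite{Lenczewski}.

\begin{proposition}\label{prop:subordination}
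Let $x,y$ be normal and $*$-free, and let $z,w\in\C$ with $w\neq0$. The following are equivalent:
\begin{enumerate}
\item $z\notin\sigma(x+y)$ and $G_{x+y}(z)=1/w$.
\item There are $u_1,u_2\in\C$ such that
\[
F_x(u_1)=F_y(u_2)=w\,,\qquad z=u_1+u_2-w\,,\qquad V_x(u_1)V_y(u_2)<1\,.
\]
\end{enumerate}
If (1) holds and $Y=(z-x-y)^{-1}$, then one may take
\begin{equation}\label{eqn:u12}
u_1=w(1+\tau(xY))\,,\qquad u_2=w(1+\tau(yY))\,.
\end{equation}
Moreover, if $G_x$ and $G_y$ have no zeros, then $G_{x+y}$ has no zeros.
\end{proposition}

\begin{proof}
Assume (2), and let $\alpha=x_{u_1}$ and $\beta=y_{u_2}$. Then,
\[
z-x-y=w\left((1+\alpha)^{-1}+(1+\beta)^{-1}-1\right)=w(1+\alpha)^{-1}(1-\alpha\beta)(1+\beta)^{-1}\,.
\]
Since $\alpha$ and $\beta$ are centered and $*$-free, $r(\alpha\beta)=\norm{\alpha}_2\norm{\beta}_2<1$ by \cite[Proposition 4.1]{HL}. Thus $z-x-y$ has inverse $w^{-1}\sum_{n\geq0}(1+\beta)(\alpha\beta)^n(1+\alpha)$, whose trace is $1/w$ by freeness.

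For the converse, assume for now only that $z\notin\sigma(x+y)$. The space $L^2(W^*(x,y),\tau)$ is spanned by $1$ and the alternating products of centered elements of $W^*(x)$ and $W^*(y)$. Let $\mathcal{K}$ (resp.\ $\mathcal{K}'$) be the closed span of $1$ and the products whose last factor is in $W^*(y)$ (resp.\ $W^*(x)$). Let $P$ be the projection onto $\C1$. By freeness, $\xi\otimes g\mapsto\xi g(x)$ identifies $\mathcal{K}\otimes L^2(\mu_x)$ with the whole space.

Left multiplication by $y$ preserves $\mathcal{K}$, and left multiplication by $x$ preserves $\mathcal{K}\ominus\C1$. Hence $x+y$ acts as the operator-valued function $t\mapsto T+tP$, where $T=y+x(1-P)\in B(\mathcal{K})$. The $C^*$-algebra $C(\sigma(x),B(\mathcal{K}))$ acts faithfully, so $R_t=(z-T-tP)^{-1}$ exists for every $t\in\sigma(x)$. As a vector, $Y$ is the function $t\mapsto R_t1$. With $f(t)=\langle R_t1,1\rangle$, we get
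\[
\tau(Y)=\int f(t)\,d\mu_x(t)\,,\qquad\tau(xY)=\int tf(t)\,d\mu_x(t)\,.
\]
The resolvent identity $R_t-R_s=(t-s)R_sPR_t$ gives
\[
R_t1=\bigl(1+(t-s)f(t)\bigr)R_s1\,.
\]
Suppose that $f(s)\neq0$ for some $s$, and let $u_1=s+1/f(s)$ and $\eta=R_s1/f(s)$. Pairing the last equation with $1$ shows that $(u_1-t)f(t)=1$ and $R_t1=f(t)\eta$ on $\sigma(x)$. Therefore, either $f\equiv0$, or
\begin{equation}\label{eqn:tensor}
u_1\notin\sigma(x)\,,\qquad Y=\eta\otimes(u_1-x)^{-1}\,,\qquad\tau(Y)=G_x(u_1)\,.
\end{equation}
The same alternative holds with $x$ and $y$ exchanged.

If $\tau(Y)=0$ and $G_x,G_y$ have no zeros, this alternative gives $\tau(xY)=\tau(yY)=0$. That contradicts $\tau((z-x-y)Y)=1$, and proves the last claim.

Now assume (1). Then $f\not\equiv0$, so \eqref{eqn:tensor} holds. It gives $F_x(u_1)=w$ and $\tau(xY)=u_1/w-1$, and we obtain $u_2$ in the same way. The equation $\tau((z-x-y)Y)=1$ becomes $z=u_1+u_2-w$.

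The projection of $Y$ onto $\mathcal{K}$ is $\eta/w$. By \eqref{eqn:V} and \eqref{eqn:tensor}, its squared norm is $\norm{Y}_2^2/(1+V_x(u_1))$, and similarly for $\mathcal{K}'$. The projections onto $\mathcal{K}$ and $\mathcal{K}'$ add up to $1+P$, so
\[
\frac{1}{1+V_x(u_1)}+\frac{1}{1+V_y(u_2)}=1+\frac{\Abs{\tau(Y)}^2}{\norm{Y}_2^2}>1\,.
\]
This is equivalent to $V_x(u_1)V_y(u_2)<1$.
\end{proof}

\section{Notation and Outline of the Proof}\label{sec:notation}

In Sections \ref{sec:notation}--\ref{sec:examples}, $p$ and $q$ are centered, Hermitian and freely independent, and $X=p+iq\neq0$. We write
\[
G=G_X\,,\qquad\nu_p=\mu_p\boxplus\mu_p\,,\qquad\nu_q=\mu_q\boxplus\mu_q\,.
\]

\begin{definition}
Let $\Omega=\{z\notin\sigma(X):G(z)\neq0\}$. For $z\in\Omega$, define
\[
w(z)=\frac1{G(z)}\,,\qquad S(z)=w(z)\,\tau\bigl(X^*(z-X)^{-1}\bigr)\,,\qquad E(z)=zS(z)\,.
\]
\end{definition}

By \eqref{eqn:half}, $\Omega$ contains $\{\Abs{z}>r(X)\}$. On this set,
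\begin{equation}\label{eqn:E}
E(z)=\frac{\sum_{n\geq0}\tau(X^*X^{n+1})z^{-n}}{\sum_{n\geq0}\tau(X^n)z^{-n}}=\sum_{k\geq0}e_kz^{-k}\,,
\end{equation}
which defines the numbers $e_k$. In particular, $E$ is analytic at $\infty$, and
\[
e_0=\norm{X}_2^2\,,\qquad e_1=\tau(p^3)+i\tau(q^3)\,.
\]

Apply Proposition \ref{prop:subordination} to $x=p$ and $y=iq$, and write $u=u_1$ and $iv=u_2$. By \eqref{eqn:u12}, $u$ and $v$ are analytic on $\Omega$, and
\begin{equation}\label{eqn:system}
\begin{gathered}
F_p(u)=iF_q(v)=w\,,\qquad V_p(u)V_q(v)<1\,,\\
z=u+iv-w\,,\qquad S=u-iv\,.
\end{gathered}
\end{equation}

The proof of \eqref{eqn:main} has three steps. In the first two, $\sigma(p)$ and $\sigma(q)$ have at least $3$ points each.
\begin{enumerate}
\item Show that $S(z)=\overline{z}$ implies $\Abs{S'(z)}<1$.
\item Deduce that for $s>r(X)$, the function $E$ omits the value $s^2$ on $\{s\leq\Abs{z}\leq\infty\}$.
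\item Examine $E$ near $\infty$, and remove the assumption on the spectra by approximation.
\end{enumerate}

\section{Fixed Points and the Lower Bound}\label{sec:bound}

We begin with the local statement.

\begin{proposition}\label{prop:attracting}
Suppose that $\sigma(p)$ and $\sigma(q)$ have at least $3$ points each. If $z\in\Omega$ and $S(z)=\overline{z}$, then $\Abs{S'(z)}<1$.
\end{proposition}

\begin{proof}
By \eqref{eqn:system}, the equation $S(z)=\overline{z}$ reads $u-iv=\overline{u}-i\overline{v}-\overline{w}$, that is,
\[
w=-2\Im v+2i\Im u\,.
\]
Hence $\Im F_p(u)=\Im w=2\Im u$ and $\Im F_q(v)=-\Re w=2\Im v$. By Lemma \ref{lem:hermitian},
\[
(V_p(u)-1)\Im u=0\,,\qquad(V_q(v)-1)\Im v=0\,.
\]
Since $w\neq0$, the points $u$ and $v$ are not both real. Since $V_p(u)V_q(v)<1$, they are not both non-real. Thus exactly one of them is real. We have $V=1$ at the non-real point, and therefore $V<1$ at the real point.

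Let $m=F_p'(u)-1$ and $n=F_q'(v)-1$. By Lemma \ref{lem:hermitian}, $\Abs{m}<1$, $\Abs{n}<1$, and one of $m,n$ is real. Differentiating \eqref{eqn:system} gives
\[
w'=(1+m)u'=(1+n)iv'\,,\qquad1=u'+iv'-w'\,.
\]
Solving these equations,
\[
u'=\frac{1+n}{1-mn}\,,\qquad iv'=\frac{1+m}{1-mn}\,,\qquad S'=\frac{n-m}{1-mn}\,.
\]
Because one of $m,n$ is real,
\[
\Abs{1-mn}^2-\Abs{n-m}^2=(1-\Abs{m}^2)(1-\Abs{n}^2)>0\,.\qedhere
\]
\end{proof}

Next, we turn this into a restriction on the values of $E$.

\begin{proposition}\label{prop:omitted}
Suppose that $\sigma(p)$ and $\sigma(q)$ have at least $3$ points each. If $s>r(X)$, then $E(z)\neq s^2$ for $s\leq\Abs{z}\leq\infty$.
\end{proposition}

\begin{proof}
Let $\Phi(z)=\overline{z}-S(z)$ for $\Abs{z}>r(X)$. Its Jacobian determinant is $\Abs{S'}^2-1$. By Proposition \ref{prop:attracting}, each zero of $\Phi$ is isolated and has index $-1$. Since $S(z)\to0$ as $z\to\infty$, the number $N(s)$ of zeros in $\{\Abs{z}\geq s\}$ is finite for every $s>r(X)$.

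Choose $s>r(X)$ such that $\Phi$ has no zeros on the counterclockwise circle $C_s=\{\Abs{z}=s\}$. The winding number of $\Phi$ along a large circle is $-1$, so its winding number along $C_s$ is $N(s)-1$. Hence the winding number of $z\Phi(z)$ along $C_s$ is $N(s)$.

On the other hand,
\[
z\Phi(z)=s^2-E(z)\qquad\text{for }z\in C_s\,,
\]
and the right-hand side is analytic on $\{s\leq\Abs{z}\leq\infty\}$. If it has $Z(s)$ zeros there, its winding number along $C_s$ is $-Z(s)$. Thus $N(s)=-Z(s)$, and both numbers vanish.

Since $s$ can be chosen arbitrarily close to $r(X)$, the function $\Phi$ has no zeros at all. So the argument applies to every $s>r(X)$.
\end{proof}

We can now prove the inequality for all pairs.

\begin{proposition}\label{prop:bound}
For every $k\geq1$,
\begin{equation}\label{eqn:bound}
r(X)^2\geq\norm{X}_2^2+\frac{\Abs{e_k}}{4k\,(2\norm{X})^k}\,.
\end{equation}
\end{proposition}

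\begin{proof}
First, suppose that $\sigma(p)$ and $\sigma(q)$ have at least $3$ points each. Let $R=2\norm{X}$. For $\Abs{z}\geq R$, the numerator in \eqref{eqn:E} has modulus at most $2\norm{X}^2$. The denominator has modulus at least $1/2$, since $\tau(X)=0$. Hence $\Abs{E(z)}\leq R^2$, and by Proposition \ref{prop:omitted}, $E$ takes no value in $(r(X)^2,\infty)$ on $\{R\leq\Abs{z}\leq\infty\}$.

Therefore $g(\xi)=r(X)^2-E(R/\xi)$ is analytic on the unit disc and omits $(-\infty,0)$. In particular, $g(0)=r(X)^2-\norm{X}_2^2\geq0$. If $g$ is constant, we are done. Otherwise $g$ is open, so it also omits $0$, and $g=g(0)\psi^2$ with $\psi$ analytic, $\Re\psi>0$ and $\psi(0)=1$. By Carath\'eodory's lemma, the Taylor coefficients of $\psi$ have modulus at most $2$. So the $k$-th coefficient of $\psi^2$ has modulus at most $4k$, and $\Abs{e_k}R^{-k}\leq4k\,g(0)$. This is \eqref{eqn:bound}.

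In general, realize $p$ and $q$ as non-decreasing functions of $t$ in the two factors of $L^\infty[0,1]*L^\infty[0,1]$, and add $(t-1/2)/j$ to each. The resulting operators $X_j$ are covered by the first case and converge to $X$ in norm. The right-hand side of \eqref{eqn:bound} is norm continuous, and $r(X)\geq\limsup_jr(X_j)$ by upper semicontinuity of the spectral radius.
\end{proof}

\section{The Case of Equality}\label{sec:equality}

We call $(p,q)$ \textbf{extremal} if $r(X)=\norm{X}_2=1$. Recall the generating function
\[
\frac{1}{z+1/z-t}=\sum_{n\geq0}U_n(t/2)\,z^{-n-1}\,.
\]
Applying it at $z$ and at $-iz$ shows that \eqref{eqn:chebyshev} is equivalent to
\begin{equation}\label{eqn:matching}
G_{\nu_p}\left(z+\frac1z\right)=-i\,G_{\nu_q}\left(-i\left(z-\frac1z\right)\right)\qquad\text{for large }\Abs{z}\,.
\end{equation}

\begin{proposition}\label{prop:equality}
Suppose that $\norm{X}_2=1$. The following are equivalent:
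\begin{enumerate}
\item $r(X)=1$.
\item $S(z)=1/z$ for large $\Abs{z}$, that is, $\tau(X^*X^{n+1})=\tau(X^n)$ for all $n\geq0$.
\item Equation \eqref{eqn:chebyshev} holds.
\end{enumerate}
\end{proposition}

\begin{proof}
If (1) holds, then Proposition \ref{prop:bound} gives $e_k=0$ for $k\geq1$. So $E\equiv1$, which is (2).

Assume (2). From \eqref{eqn:system},
\[
2u-F_p(u)=z+\frac1z\,,\qquad2v-F_q(v)=-i\left(z-\frac1z\right)\,.
\]
As $z\to\infty$, we have $u,v\to\infty$, so $V_p(u),V_q(v)\to0$. Applying Proposition \ref{prop:subordination} to two free copies of $p$, and to two free copies of $q$, shows that both sides of \eqref{eqn:matching} equal $1/w$. This gives (3).

Assume (3). The left-hand side of \eqref{eqn:matching} is analytic on $\{\Abs{z}>1\}\setminus\R$, and the right-hand side is analytic on $\{\Abs{z}>1\}\setminus i\R$. They agree on the part of each open quadrant outside the unit disc. Together, they define an analytic function on $\{\Abs{z}>1\}$. Hence $G_{\nu_p}$ and $G_{\nu_q}$ extend analytically to $\C\setminus[-2,2]$. By Stieltjes inversion, $\nu_p$ and $\nu_q$ are supported in $[-2,2]$.

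Fix $z$ with $\Abs{z}>1$. The common value in \eqref{eqn:matching} is nonzero, since $z+1/z\notin[-2,2]$. Call it $1/w_0$. Apply Proposition \ref{prop:subordination} to two free copies of $p$ at the point $z+1/z$. The two numbers in \eqref{eqn:u12} are equal by symmetry, so there is $u_0$ with
\[
F_p(u_0)=w_0\,,\qquad2u_0-w_0=z+1/z\,,\qquad V_p(u_0)<1\,.
\]
In the same way, there is $v_0$ with
\[
iF_q(v_0)=w_0\,,\qquad2iv_0-w_0=z-1/z\,,\qquad V_q(v_0)<1\,.
\]
Then $u_0+iv_0-w_0=z$, and Proposition \ref{prop:subordination} for $p$ and $iq$ shows that $z\notin\sigma(X)$. Thus $r(X)\leq1$, and (1) follows from Proposition \ref{prop:bound}.
\end{proof}

For an extremal pair, each point of the unit circle outside the spectrum is a fixed point of $\overline{S}$ that is not attracting. This singles out the operators of \cite{Zhou}.

\begin{proposition}\label{prop:dichotomy}
Let $(p,q)$ be extremal. Then $\mu_p$ and $\mu_q$ are symmetric, and each determines the other. Exactly one of the following holds:
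\begin{enumerate}
\item $\sigma(X)$ contains the unit circle.
\item $\mu_p=\frac12(\delta_{-A}+\delta_A)$ and $\mu_q=\frac12(\delta_{-B}+\delta_B)$, where $A,B\geq0$ and $A^2+B^2=1$.
\end{enumerate}
Every pair as in (2) is extremal, and its spectrum meets the unit circle only at $\pm A\pm iB$.
\end{proposition}

\begin{proof}
For odd $n$, one side of \eqref{eqn:chebyshev} is real and the other is imaginary, so both vanish. Hence $\nu_p$ and $\nu_q$ are symmetric. By \eqref{eqn:chebyshev}, each determines the moments of the other. The free cumulants of $\mu_p,\mu_q$ are half of those of $\nu_p,\nu_q$, which proves the first claim.

Suppose that $\Abs{z_0}=1$ and $z_0\notin\sigma(X)$. By \eqref{eqn:half} and continuity, $z_0\in\Omega$. By Proposition \ref{prop:equality} and analytic continuation, $S(z)=1/z$ near $z_0$. So $S(z_0)=\overline{z_0}$ and $\Abs{S'(z_0)}=1$. By Proposition \ref{prop:attracting}, one of the two spectra has at most $2$ points. Replacing $X$ by $iX$ if necessary, we may assume that it is $\sigma(q)$.

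By symmetry, $\mu_q=\frac12(\delta_{-B}+\delta_B)$ with $0\leq B\leq1$. Then $F_{\nu_q}(t)^2=t^2-4B^2$, and \eqref{eqn:matching} gives
\[
F_{\nu_p}(z+1/z)^2=(z-1/z)^2+4B^2=(z+1/z)^2-4(1-B^2)\,.
\]
As $\nu_p$ determines $\mu_p$, we get $\mu_p=\frac12(\delta_{-A}+\delta_A)$ with $A^2=1-B^2$.

Conversely, for a pair as in (2), $X^2=A^2-B^2+i(pq+qp)$, and $pq$ is $AB$ times a Haar unitary. Since $X$ and $-X$ have the same $*$-moments,
\[
\sigma(X)=\{z:z^2\in A^2-B^2+i[-2AB,2AB]\}\,.
\]
For $AB\neq0$, this is the piece of hyperbola in \cite{Zhou}. On this set $\Abs{z}\leq1$, with equality only at $\pm A\pm iB$.
\end{proof}

\section{Construction of Extremal Pairs}\label{sec:examples}

First, we give an explicit path of extremal pairs. It starts at the circular operator and consists of symmetric free Meixner laws. Let $s_t$ be a centered semicircular operator of variance $t$.

\begin{proposition}\label{prop:meixner}
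Let $0\leq\kappa<1$, $a=(1+\kappa)/2$ and $b=(1-\kappa)/2$. Define the laws of $p$ and $q$ by
\[
F_p(u)=u-aG_{s_b}(u)\,,\qquad F_q(v)=v-bG_{s_a}(v)\,.
\]
Then $(p,q)$ is extremal. If $\kappa\leq1/\sqrt2$, then $\sigma(X)$ is the closed unit disc. If $\kappa>1/\sqrt2$, then $\sigma(X)$ is the closed unit disc minus the set
\[
H_\kappa=\left\{\frac{a\zeta}{\kappa}+\frac b\zeta\;:\;\frac{a\Abs{\zeta}^2}{\kappa^2}+\frac{b}{\Abs{\zeta}^2}<1\right\},
\]
which is the nonempty open region between two confocal ellipses.
\end{proposition}

\begin{proof}
The variances of $p$ and $q$ are $a$ and $b$, so $\norm{X}_2=1$. Recall that $G_{s_t}(\zeta+t/\zeta)=1/\zeta$ for $\Abs{\zeta}^2>t$. By Stieltjes inversion, $\sigma(p)$ consists of $[-2\sqrt b,2\sqrt b]$ and the real zeros of $u-aG_{s_b}(u)$, and similarly for $q$. So the points $u\notin\sigma(p)$ and $v\notin\sigma(q)$ are parameterized by
\[
u=\zeta+\frac b\zeta\quad(\Abs{\zeta}^2>b,\ \zeta^2\neq\kappa)\,,\qquad iv=\eta-\frac a\eta\quad(\Abs{\eta}^2>a)\,.
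\]
In these coordinates, using Lemma \ref{lem:hermitian},
\[
F_p(u)=\zeta-\frac\kappa\zeta\,,\quad iF_q(v)=\eta-\frac\kappa\eta\,,\quad V_p(u)=\frac{a}{\Abs{\zeta}^2-b}\,,\quad V_q(v)=\frac{b}{\Abs{\eta}^2-a}\,.
\]
In particular, $G_p$ and $G_q$ have no zeros, so Proposition \ref{prop:subordination} describes the whole resolvent set of $X$. The equation $F_p(u)=iF_q(v)$ holds if and only if $\eta=\zeta$ or $\eta=-\kappa/\zeta$.

If $\eta=\zeta$, then $u+iv-F_p(u)=\zeta$. The conditions on $\zeta$ and $\eta$, together with $V_p(u)V_q(v)<1$, reduce to $\Abs{\zeta}>1$.

If $\eta=-\kappa/\zeta$, then $\kappa>0$ and $u+iv-F_p(u)=a\zeta/\kappa+b/\zeta$. The condition $V_p(u)V_q(v)<1$ becomes
\[
a\Abs{\zeta}^2/\kappa^2+b/\Abs{\zeta}^2<1\,,
\]
and this inequality already implies $\Abs{\zeta}^2>b$, $\Abs{\eta}^2>a$ and $\Abs{\zeta}^2\neq\kappa$. It has solutions exactly when $4ab<\kappa^2$, that is, when $\kappa>1/\sqrt2$. The solutions then form an annulus in $\{\Abs{\zeta}^2>b\kappa/a\}$, where $a\zeta/\kappa+b/\zeta$ is injective and maps centered circles to confocal ellipses. Finally, $H_\kappa$ lies in the unit disc by the Cauchy--Schwarz inequality and $a+b=1$.
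\end{proof}

For example, at $\kappa=1/3$ the operator $p$ has an arcsine law, and the spectrum of $X$ is the unit disc.

To obtain a larger family, we perturb the transforms of the semicircle law, following the idea of Bercovici and Voiculescu \cite{BV}. Let $D=\{\Abs{\zeta}>1/2\}$.

\begin{lemma}\label{lem:construction}
Let $k$ and $h$ be real polynomials in $1/\zeta$ without constant term. Suppose that $\Im(\zeta+k(\zeta))\leq0$ on $\partial D\cap\C^+$ and $\Im h\leq0$ on $D\cap\C^+$. Then every non-real $u$ equals $\zeta+k(\zeta)$ for exactly one $\zeta\in D$ in the same open half-plane as $u$. There is a centered Hermitian $x$ with $F_x(u)=u-h(\zeta)$ for all such $u$, and $G_x$ has no zeros.
\end{lemma}

\begin{proof}
The map $\zeta+k(\zeta)$ sends the boundary of $D\cap\C^+$ into the closed lower half-plane, and equals $\zeta+O(1/\zeta)$ at $\infty$. By the argument principle, all $u\in\C^+$ have the same number of preimages in $D\cap\C^+$, counted with multiplicity. For large $u$ this number is $1$.

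Thus $\zeta$ is an analytic function of $u\in\C^+$, and $u-h(\zeta)$ is a self-map of $\C^+$ with a real Laurent expansion $u+O(1/u)$. This gives $x$, and the lower half-plane follows by conjugation. Since $h$ is bounded on $D$, the function $1/G_x$ is locally bounded, so $G_x$ has no zeros.
\end{proof}

\begin{proposition}\label{prop:family}
Let $\varphi(\zeta)=\sum_nc_n\zeta^{-n}$ be a finite sum over odd $n\geq1$, with real coefficients satisfying $\sum_nn2^n\Abs{c_n}\leq1/4$. Then there is an extremal pair such that $F_{\nu_p}(z+1/z)=z+2\varphi(z)$ for large $\Abs{z}$ and $\sigma(X)$ is the closed unit disc. Different $\varphi$ give different laws $\mu_p$.
\end{proposition}

\begin{proof}
The hypothesis gives
\begin{equation}\label{eqn:lipschitz}
\Abs{\varphi(\zeta)-\varphi(\zeta')}\leq\frac{\Abs{\zeta-\zeta'}}{8\Abs{\zeta\zeta'}}\qquad\text{for }\Abs{\zeta},\Abs{\zeta'}\geq1/2\,.
\end{equation}
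Hence $W(\zeta)=\zeta+2\varphi(\zeta)$ is injective on $D$. Taking $\zeta'=\overline{\zeta}$ in \eqref{eqn:lipschitz} shows that Lemma \ref{lem:construction} applies to
\[
k(\zeta)=\frac1{2\zeta}+\varphi(\zeta)\,,\qquad h(\zeta)=\frac1{2\zeta}-\varphi(\zeta)\,.
\]
Let $p$ be the resulting operator. The function $-i\varphi(i\xi)$ has real coefficients $(-1)^{(n+1)/2}c_n$, and we define $q$ from it in the same way. If $\zeta$ and $\xi$ are the parameters of non-real $u$ and $v$, then
\begin{equation}\label{eqn:parameters}
\begin{aligned}
F_p(u)&=W(\zeta)\,,&2u-F_p(u)&=\zeta+1/\zeta\,,\\
iF_q(v)&=W(i\xi)\,,\qquad&2v-F_q(v)&=\xi+1/\xi\,.
\end{aligned}
\end{equation}
The variances are $1/2-c_1$ and $1/2+c_1$, so $\norm{X}_2=1$. Take $\zeta=i\xi=z$ large and off the axes. Proposition \ref{prop:subordination}, applied to free copies as before, shows that both sides of \eqref{eqn:matching} equal $1/W(z)$. So $(p,q)$ is extremal, and $\mu_p$ determines $\varphi$.

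Suppose that the resolvent set meets the open unit disc, and choose a small open disc $\mathcal{U}$ in the intersection. Since $G_p$ and $G_q$ have no zeros, $\mathcal{U}\subset\Omega$. The function $w$ is not constant on $\mathcal{U}$, for otherwise $u$, $v$ and $z$ would be constant by \eqref{eqn:system}. So we can pick $z\in\mathcal{U}$ with $w\notin\R\cup i\R$. Then $u$ and $v$ are not real, and \eqref{eqn:parameters} applies.

From $W(\zeta)=w=W(i\xi)$ we get $\zeta=i\xi$. Hence,
\[
2z=(2u-w)+(2iv-w)=(\zeta+1/\zeta)+(\zeta-1/\zeta)=2\zeta\,.
\]
Taking imaginary parts in \eqref{eqn:parameters} and using Lemma \ref{lem:hermitian},
\[
(1-V_p(u))\Im u=(1-\Abs{\zeta}^{-2})\Im\zeta\,.
\]
Here $\Abs{\zeta}=\Abs{z}<1$, and $\Im u$ and $\Im\zeta$ have the same sign, so $V_p(u)>1$. Similarly $V_q(v)>1$. This contradicts \eqref{eqn:system}.
\end{proof}

\section{The spectral radius of $X$}\label{sec:main}

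We now assemble the results of the previous three sections.

\begin{theorem}\label{thm:main}
Let $p,q\in(M,\tau)$ be Hermitian, centered and freely independent, and let $X=p+iq$. Then,
\[
r(X)\geq\norm{X}_2\,.
\]
If $\norm{X}_2=1$, then equality holds if and only if
\[
\int U_n(t/2)\,d(\mu_p\boxplus\mu_p)(t)=i^n\int U_n(t/2)\,d(\mu_q\boxplus\mu_q)(t)\qquad\text{for all }n\geq0\,.
\]
In that case $\mu_p$ and $\mu_q$ are symmetric, and exactly one of the following holds: $\sigma(X)$ contains the unit circle, or both $\sigma(p)$ and $\sigma(q)$ have at most $2$ points.

There is an infinite-dimensional family of pairs $(\mu_p,\mu_q)$ for which $\norm{X}_2=1$ and $\sigma(X)$ is the closed unit disc.
\end{theorem}

\begin{proof}
Combine Propositions \ref{prop:bound}, \ref{prop:equality}, \ref{prop:dichotomy} and \ref{prop:family}.
\end{proof}

Among laws with at most $2$ atoms, the Brown measure of $X$ determines $\mu_p$ and $\mu_q$ \cite[Corollary 6.6]{Zhou}. For general laws, the spectrum does not, even together with any finite number of $*$-moments.

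\begin{corollary}
For every $N$, there is a non-circular $X=p+iq$, with $p,q$ Hermitian and freely independent, that has the same spectrum and the same $*$-moments of order at most $N$ as the circular operator of $2$-norm $1$.
\end{corollary}

\begin{proof}
In Proposition \ref{prop:family}, $\varphi=0$ gives the circular operator. Take $\varphi=c\zeta^{-n}$ with $n>N$ odd and $c\neq0$ small. Then both sides of \eqref{eqn:matching} equal $1/z+O(z^{-n-2})$. So the moments of $\nu_p$ and $\nu_q$ up to order $n$ are the same as for $\varphi=0$, and hence so are those of $\mu_p$ and $\mu_q$.
\end{proof}

Theorem \ref{thm:main} concerns the spectrum. It passes to the Brown measure whenever $\operatorname{supp}\mu_X=\sigma(X)$, an equality that we do not prove in general.

\begin{corollary}
Let $p$ and $q$ be as in Theorem \ref{thm:main}. Suppose that $q$ is semicircular, or that $p=f(s)$ and $q=g(s')$ for real polynomials $f,g$ and free standard semicircular $s,s'$. Then the support of $\mu_X$ contains a point of modulus at least $\norm{X}_2$.
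\end{corollary}

\begin{proof}
The support of $\mu_X$ equals $\sigma(X)$ by \cite[Theorem 3.1]{HH2} in the first case, and by \cite[Theorem 1.3]{CKMYZ} in the second.
\end{proof}

Finally, we show that the inequality extends neither to non-centered operators nor to $3$ summands.

\begin{example}
Let $p_0$ and $q$ be free, with $\mu_{p_0}=\frac1{10}\delta_{-1}+\frac9{10}\delta_1$ and $\mu_q=\frac12(\delta_{-1}+\delta_1)$. In the model of \cite[Sections 4--6]{Zhou}, $p_0+iq$ is the direct sum of the scalars $1\pm i$ and a field of $2\times2$ matrices. These matrices have eigenvalues $\pm\sqrt{2i\cos2\theta}$, where $\Abs{\cos2\theta}\leq3/5$. So, apart from $1\pm i$, the spectrum lies in $\{\Abs{z}^2\leq6/5\}$. For $p=p_0-1/10$, it follows that
\[
r(p+iq)^2=1.81<1.85=\norm{p+iq}_2^2\,.
\]
\end{example}

\begin{example}
Let $\epsilon=1/144$. Lemma \ref{lem:construction} applies to $k(\zeta)=h(\zeta)=1/(3\zeta)-\epsilon/\zeta^3$, and gives a centered Hermitian $x$ of variance $1/3$. For non-real $\zeta=se^{i\theta}$ with $s\geq1$, the point $u=\zeta+k(\zeta)$ lies in the same half-plane as $\zeta$. So $F_x(u)=\zeta$, and by Lemma \ref{lem:hermitian},
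\[
\frac{V_x(u)}{1+V_x(u)}=1-\frac{\Im u}{\Im\zeta}=\frac1{3s^2}-\frac{\epsilon(1+2\cos2\theta)}{s^4}\,.
\]
The formulas for $F_x$ and $V_x$ extend to real $\zeta$ with $\Abs{\zeta}\geq1$, because $1+k'(\zeta)>0$ there and so $G_x$ continues analytically through $u$.

We use Lehner's criterion for several summands \cite[Theorem 3.3]{Lehner}: if the $y_j$ are $*$-free, $F_{y_j}(u_j)=w$ for all $j$, and $\sum_jV_{y_j}(u_j)/(1+V_{y_j}(u_j))<1$, then $w+\sum_j(u_j-w)\notin\sigma(\sum_jy_j)$.

Let $x_0,x_1,x_2$ be free copies of $x$, let $\omega=e^{2\pi i/3}$, and put $y_j=\omega^jx_j$ and $Z=y_0+y_1+y_2$. For $\Abs{w}=s\geq1$, take $u_j=w+\omega^jk(\omega^{-j}w)$. Then $\sum_j(u_j-w)=0$, and the sum in the criterion equals $s^{-2}-3\epsilon s^{-4}<1$. Hence $w\notin\sigma(Z)$ whenever $\Abs{w}\geq1$, and $r(Z)<1=\norm{Z}_2$.
\end{example}

\end{document}
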